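# Multiple Self-Similar Landmarks in a Single Window

Claude

*Autonomous unpublished manuscript*

*The self-similar landmark detector of Briggs, Scharstein, and Abbott scores each position of a scanline by comparing a window with copies of itself scaled by $p$ and $\sqrt p$. We ask how close together, and how numerous, the high scores of one scanline can be. Two perfect scores are possible if and only if their distance exceeds $p/(1-\sqrt p+p)$ window widths. This separation is not stable: any $k$ positions within one window width can all score at least $1-\varepsilon$, provided the window has enough pixels. For small $\varepsilon$ and the worst placement of the positions, we bound the number of pixels needed from both sides. If $p$ is algebraic, it is $\exp(\Theta(k/\varepsilon))$ for every $k\ge2$. If $p$ is transcendental, it is $\exp(\Theta((k/\varepsilon)\log(1/\varepsilon)))$ once $k$ is large enough in terms of $p$ and $\varepsilon$. For such large $k$, one formula in the degree and Mahler measure of $\sqrt p$ covers every $p$. The results concern the match function, not the later filtering stages of the detector.*

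## 1 Introduction

A landmark detector should respond to a landmark, and its response should say where the landmark is. Briggs, Scharstein, and Abbott [4] give a match function for self-similar patterns, together with a square wave that attains the largest possible score, 1. Their match function uses no template, so many other patterns score equally well. Can one pattern be a landmark about several centers at once? This paper makes two contributions: (1) the exact distance below which two perfect matches cannot coexist; (2) upper and lower bounds on the resolution at which many nearly perfect matches can.

### 1.1 The separation of two matches

Matches in disjoint windows do not interact. When the windows overlap, the two scalings combine into a translation, and the pattern must be periodic as well as self-similar. We show that these requirements are compatible exactly when the distance between the matches exceeds
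$$\tau=\frac{p}{1-\sqrt p+p}$$
window widths. For the value $p=2/3$ used in [4], $\tau\approx0.784$.

The proof also gives a localization guarantee. With $N$ pixels per window, two positions that score at least $1-\varepsilon$ are either more than $\tau$ apart or within $O(\varepsilon\log(N+1))$ of each other.

### 1.2 Many matches in one window

The dependence on $N$ cannot be removed. For any finite set of positions within one window width, we construct a black-and-white scanline that scores almost 1 at all of them. The scores at such positions therefore cannot single out one center unless the resolution is limited.

How much resolution is needed depends on the arithmetic of $p$. For small $\varepsilon$ and sufficiently many positions in the worst placement, each position costs a factor $\exp(\Theta(1/\varepsilon))$ when $p$ is algebraic. When $p$ is transcendental, it costs $\exp(\Theta(\varepsilon^{-1}\log\varepsilon^{-1}))$.

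### 1.3 Related work

The detector is described in [4, 16]. In [4], spurious peaks are rejected by a sharpness test found through experiment. We know of no earlier bounds on the separation or number of its matches.

Our first result is an analogue for scalings of the theorem of Fine and Wilf [7] on functions with two periods. It reduces to Rényi's $\beta$-transformation [13]. The impossibility of perfect matches could then be deduced from Rokhlin's exactness theorem [14], and its quantitative form from decay of correlations [8]. We give a direct argument instead.

That approximate solutions exist is a manifestation of the amenability of the affine group; see Connes, Feldman, and Weiss [5]. We do not claim this principle as new. It also appears in Klawe's proof that one-dimensional analogues of the Gabber–Galil construction are not expanders [9], and in Murphy's grids with many rich lines [12]. The closest sharp result we know is due to Ma, Tang, and Xu [11]. They find how large a box of integer coefficients $a,b$ admits a half-density subset of a prime field that is almost invariant under all the maps $ax+b$. Like them, we study the Fourier mass of an almost invariant set. Our maps instead have one real slope and arbitrary centers, they act only inside a bounded window, and we determine the dependence on the error and on the slope.

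The extra logarithm for transcendental $p$ parallels the Følner function of $\mathbb Z\wr\mathbb Z$, found by Erschler [6], and Lemma 5 below imitates the word metric of that group. Breuillard and Varjú [3] relate the Mahler measure to the entropy of random affine maps. These results guided ours but are not used in the proofs. We also borrow the rule of selecting the lowest-ranked item in a sliding window from winnowing [17], and Gaussian lattice sums from Banaszczyk [1].

### 1.4 Outline of the paper

Section 2 reduces the problem to binary patterns. Section 3 derives the critical distance. Section 4 states the theorem on many matches and constructs the patterns, and Section 5 proves the lower bounds. Three lemmas are proved in the appendices.

## 2 Matches and binary patterns

### 2.1 The match function

We take the window width as the unit of length. Fix $0<p<1$ and write
$$q=\sqrt p,\qquad \beta=1/q,\qquad K=1/(1-q).$$
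A *scanline* is a measurable function $I:\mathbb R\to[0,1]$. Its match function, equation (16) of [4], is
$$m_I(t)=\int_0^1|I(t+\xi)-I(t+q\xi)|\,d\xi-\int_0^1|I(t+\xi)-I(t+p\xi)|\,d\xi.\tag{1}$$
We call $t$ an *$\varepsilon$-match* if $m_I(t)\ge1-\varepsilon$, and a *perfect match* if $m_I(t)=1$.

A scanline has *resolution* $N$ if it is constant on each pixel $[i/N,(i+1)/N)$. For a finite set $X$, let $N(X,\varepsilon)$ be the least resolution of a scanline with an $\varepsilon$-match at every point of $X$. Put
$$N_k(\varepsilon)=\sup\{N(X,\varepsilon): X\subset[0,1],\ X\text{ has at most }k\text{ points}\}.$$

We write $|A|$ for Lebesgue measure, or for cardinality when $A$ is a set of indices. We write $\|x\|$ for the distance from $x$ to the nearest integer. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $p$ and can be chosen uniformly for $p$ in any compact subset of $(0,1)$. In particular, they do not depend on the arithmetic of $p$.

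### 2.2 Reducing to signs

The *defect* of a measurable function $f:\mathbb R\to\{\pm1\}$ at $t$ is
$$\Delta_f(t)=|\{\xi\in[0,1]:f(t+q\xi)=f(t+\xi)\}|.$$

**Lemma 1**

*(a) The scanline $I=(1+f)/2$ satisfies $m_I(t)\ge1-(2+\beta)\Delta_f(t)$.*

*(b) Let $I$ be any scanline, and let $f=1$ where $I>1/2$ and $f=-1$ elsewhere. Then $\Delta_f(t)\le2(1-m_I(t))$.*

*(c) Changing $f$ on a set of measure $\zeta$ changes $\Delta_f(t)$ by at most $(1+\beta)\zeta$.*

**Proof:** In (a), the first integral in (1) is $1-\Delta_f(t)$. The second integrand vanishes unless $\xi$ or $q\xi$ lies in the defect set, so the second integral is at most $(1+\beta)\Delta_f(t)$. In (b), the first integral is at least $m_I(t)$, while its integrand is at most $1/2$ on the defect set and at most 1 elsewhere. Part (c) is immediate. □

If $f$ has $V$ jumps, we can make it constant on pixels by changing it on a set of measure at most $V/N$. We call this *rounding*. Our lower bounds use resolution only to count the jumps of $f$, so in them we may translate the scanline freely.

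### 2.3 Two matches give a period

**Lemma 2** *Let $0\le s<1$ and $\delta=(1-q)s$. If $\Delta_f(0)$ and $\Delta_f(-s)$ are at most $2\varepsilon$, then $f(z-\delta)=f(z)$ for all $z\in[0,q(1-s)]$ outside a set of measure $4\varepsilon$.*

**Proof:** For $y\in[0,1-s]$ outside a set of measure $4\varepsilon$, both $f(qy)$ and $f(-s+q(y+s))=f(qy-\delta)$ equal $-f(y)$. Put $z=qy$. □

## 3 How close can two matches be?

### 3.1 Deriving the critical distance

Suppose that $-s$ and $0$ are $\varepsilon$-matches. Take $f$ from Lemma 1(b), and let $\delta=(1-q)s$. To the right of 0, scaling by $\beta$ reverses the sign of $f$, while subtracting $\delta$ preserves it. These operations combine into the *$\beta$-transformation*
$$Tx=\beta x\bmod 1,\qquad x\in[0,1),$$
provided the period is available on all of $[\delta,\beta\delta)$. By Lemma 2 this is so when $\beta\delta\le q(1-s)$, which is equivalent to $s\le\tau$.

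Assume $0<s\le\tau$, and put $h(x)=f(\delta x)$ for $x\in[0,1)$. Then $f(\beta\delta x)=-h(x)$ outside a set of $x$ of measure $2\varepsilon/\delta$. To pass from $\beta\delta x$ to $\delta\,Tx$, we subtract $\delta$ at most $\lfloor\beta\rfloor$ times, each time from a point of $[\delta,\beta\delta)$. Each subtraction fails on a set of $x$ of measure at most $4\varepsilon/(\beta\delta)$. Hence
$$|\{x:h(Tx)=h(x)\}|\le6\varepsilon/\delta.\tag{2}$$

### 3.2 Patterns that alternate under $T$

We recall Rényi's count of the branches of $T^n$. The interval $[0,1)$ is partitioned into *cylinders* $R=[x_R,x_R+q^na_R)$, with $0<a_R\le1$, on which $T^n(x_R+q^ny)=y$. Thus $\sum_Ra_R=\beta^n$.

At the next step $R$ splits into at most $\beta a_R+1$ cylinders. By induction, there are at most $1+\beta+\dots+\beta^n\le K\beta^n$ cylinders of order $n$. Consequently
$$|T^{-n}A|\le K|A|\qquad\text{for all }n\text{ and all measurable }A\subset[0,1).\tag{3}$$

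The following lemma, proved in Appendix A, says that a simple pattern cannot alternate under $T$.

**Lemma 3** *Let $h,\tilde h:[0,1)\to\{\pm1\}$, where $h$ is measurable and $\tilde h$ is a step function with at most $V$ jumps. Let $B=\{x:h(Tx)=h(x)\}$. Then*
$$|B|\log(V+2)+|\{h\ne\tilde h\}|\ge c.$$

We can now state the first result.

**Theorem 1** *Let $s>0$ and $\tau=p/(1-\sqrt p+p)$.*

*(a) Some scanline has two perfect matches at distance $s$ if and only if $s>\tau$.*

*(b) If $s\le\tau$ and a scanline of resolution $N$ has two $\varepsilon$-matches at distance $s$, then $s\le C\varepsilon\log(2+sN)$.*

*(c) If $s>\tau$, then $N(\{0,s\},\varepsilon)\le\varepsilon^{-C(p,s)}$ for $0<\varepsilon\le1/2$.*

For (b), the function $h$ in (2) has at most $\delta N+1$ jumps, and we apply Lemma 3 with $\tilde h=h$.

If $s\le\tau$ and both matches are perfect, then $|B|=0$ by (2). Since a measurable $h$ can be approximated in measure by step functions, this contradicts Lemma 3. It remains to treat $s>\tau$.

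### 3.3 Overlapping two landmarks

Let $s>\tau$, $\delta=(1-q)s$, and $\ell=q(1-s)$. Now $\ell<\beta\delta$, so
$$b=\max(\delta,\ell)/(\beta\delta)$$
lies in $[q,1)$. The interval $[b,1)$ is a hole in which the pattern can be chosen freely.

We first show that almost every orbit falls into the hole. The set $E_n=\{x:T^ix<b\text{ for }0\le i\le n\}$ is a union of intervals, each mapped affinely by $T^n$ onto some $[0,a)$ with $a\le b$. Give such an interval the weight $a+\kappa$, where $\kappa=1-b$.

In $E_{n+1}$, the interval is replaced by $j=\lfloor\beta a\rfloor$ intervals with image $[0,b)$, and at most one whose image has length at most $\beta a-j$. Their total weight is at most
$$j(b+\kappa)+(\beta a-j)+\kappa=\beta a+\kappa\le\gamma(a+\kappa),\qquad \gamma=\frac{\beta+\kappa}{1+\kappa}<\beta.$$
The initial weight is 1, so $|E_n|\le(q\gamma)^n$, which tends to zero.

Let $n(x)$ be the first $n\ge0$ with $T^nx\ge b$, and put $h(x)=(-1)^{n(x)}$. The identities that follow hold almost everywhere. We have $h(Tx)=-h(x)$ for $x<b$. In particular $h(qx)=-h(x)$ on $[0,1)$. We may therefore define, for $y>0$,
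$$f(y)=(-1)^rh(q^ry/\delta),\qquad\text{using any }r\ge0\text{ with }q^ry<\delta.$$
Then $f(qy)=-f(y)$, so $\Delta_f(0)=0$. For $0<z<\beta\delta b$ we have $f(z)=-h(qz/\delta)=h(z/\delta\bmod1)$. Therefore
$$f(z-\delta)=f(z)\qquad\text{for }\delta<z<\ell.\tag{4}$$

For $-s<x<0$, define $f(x)=-f(-s+\beta(x+s))$ if $\beta(x+s)\le1$, and $f(x)=1$ otherwise. The recursion terminates because each step multiplies the distance from $-s$ by $\beta$.

Now let $0<\xi<1$. If $-s+q\xi<0$, then $f(-s+q\xi)=-f(-s+\xi)$ by definition. If $-s+q\xi>0$, then $z=q(\xi-s)$ lies in $(\delta,\ell)$, and (4) gives
$$f(-s+q\xi)=f(z-\delta)=f(z)=-f(-s+\xi).$$
Thus $\Delta_f(-s)=0$, and Lemma 1(a) completes the proof of (a).

For (c), note that on each cylinder of order $n$ the maps $T^0,\dots,T^n$ are increasing and affine. So $h$ agrees outside $E_n$ with a step function that has at most $(n+2)K\beta^n$ jumps. On $(0,1]$, the function $f$ is a signed, rescaled piece of $h$. On $(q^n-s,1-s]$, it consists of $n$ signed, rescaled copies of its restriction to $(q-s,1-s]$. On $(q-s,0)$, if this interval is nonempty, it is constant.

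Hence, on $[-s,1]$, the function $f$ agrees with a step function having $O(n^2\beta^n)$ jumps, outside a set of measure $O(n(q\gamma)^n)$. The constants here depend on $p$ and $s$. Take $n$ to be a large multiple of $\log(1/\varepsilon)$, translate by $s$, round, and apply Lemma 1. This completes the proof of Theorem 1. □

## 4 A pattern with many matches

### 4.1 The role of the scale factor

If $q$ is algebraic, let $a\prod_{i=1}^d(x-z_i)$ be its primitive minimal polynomial over $\mathbb Z$. Its *Mahler measure* is
$$M=|a|\prod_i\max(1,|z_i|).$$
The number $\beta$ has the same degree $d$ and the same Mahler measure, so $M\ge\beta$. If $q$ is transcendental, put $d=M=\infty$. Define
$$\Phi=\min\Big\{\frac1\varepsilon\log\frac1\varepsilon,\ \ \frac1\varepsilon\log M+d\log\frac1\varepsilon\Big\}.$$
For small $\varepsilon$ we always have $\Phi\ge c/\varepsilon$.

**Theorem 2** *There are $c,C,\varepsilon_0>0$, uniform for $p$ in compact subsets of $(0,1)$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

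*(a) For every $k\ge1$, $\log N_k(\varepsilon)\le Ck\Phi$. Black-and-white scanlines achieve this bound.*

*(b) For every $k\ge2$, $\log N_k(\varepsilon)\ge ck/\varepsilon$.*

*(c) For every $k\ge k_0(p,\varepsilon)$, $\log N_k(\varepsilon)\ge ck\Phi$.*

For a fixed algebraic $p$, parts (a) and (b) give $\log N_k(\varepsilon)=\Theta(k/\varepsilon)$. Together with Theorem 1, they show an abrupt change at $\tau$. As $\varepsilon\to0$, two matches at a fixed distance $s$ need resolution $\exp(\Theta(1/\varepsilon))$ if $s\le\tau$, but only polynomial resolution if $s>\tau$.

For transcendental $p$, we have $\Phi=\varepsilon^{-1}\log\varepsilon^{-1}$. The formula also distinguishes nearby rational values: $M=3$ for $p=2/3$, while $M=1000$ for $p=0.667$.

We prove (a) in this section and (b) and (c) in the next.

### 4.2 Choosing a frequency

For an integer $L\ge2$, write
$$\Psi(L)=\min\{L\log L,\ L\log M+d\log L\}.$$
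The following lemma is proved in Appendix B.

**Lemma 4** *The real line can be partitioned into $Z\le e^{C\Psi(L)}$ classes so that any $v,v'$ in the same class satisfy $\|(v-v')\beta^j\|\le L^{-5}$ for $0\le j\le L$.*

Let $X\subset[0,1]$ have at most $k$ points. To each integer $n$ from 0 to $Z^k$, assign the classes of the numbers $n(1-q)t$, $t\in X$. Two integers receive the same assignment. Their difference $\omega$ satisfies $1\le\omega\le Z^k$ and
$$\|\omega(1-q)t\beta^j\|\le L^{-5}\qquad(t\in X,\ 0\le j\le L).\tag{5}$$
At the frequencies $\omega\beta^j$, the scalings about the different points of $X$ are thus nearly indistinguishable.

### 4.3 Coloring the scanline

Divide the circle $\mathbb R/\mathbb Z$ into $L^3$ equal arcs, and rank the arcs in uniformly random order. Let $A_j(x)$ be the arc containing $\omega\beta^jx$. Let $j^*(x)$ be the first index in $\{0,\dots,L\}$ at which the rank of $A_j(x)$ is smallest, and put
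$$f(x)=(-1)^{j^*(x)}.$$

Call $x\in[0,2]$ *regular* if the following hold:

1. The points $\omega\beta^jx$, for $-1\le j\le L$, are more than $L^{-5}$ from the endpoints of the arcs.
2. The arcs $A_{-1}(x),\dots,A_L(x)$ are distinct.
3. The lowest-ranked of these arcs is neither the first nor the last.

Let $x$ be regular, $t\in X$, and $x'=t+q(x-t)$. Since
$$\omega\beta^jx'=\omega\beta^{j-1}x+\omega(1-q)t\beta^j,$$
equation (5) and condition 1 give $A_j(x')=A_{j-1}(x)$ for $0\le j\le L$. Conditions 2 and 3 then give $j^*(x')=j^*(x)+1$, so $f(x')=-f(x)$.

It remains to bound the irregular set. For $\lambda>0$, the set of $x\in[0,2]$ for which $\lambda x$ falls in a subset $A$ of the circle has measure at most $(2+1/\lambda)|A|$.

- Taking $\lambda=\omega\beta^j\ge q$ shows that condition 1 fails on a set of measure at most $CL\cdot L^3\cdot L^{-5}$.
- Taking $\lambda=\omega(\beta^j-\beta^i)\ge1-q$, for $i<j$, shows that condition 2 fails on a set of measure at most $CL^2\cdot L^{-3}$.
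- When condition 2 holds, condition 3 fails with probability $2/(L+2)$.

Some ranking therefore leaves an irregular set of measure at most $C/L$. For that ranking, $\Delta_f(t)\le C/L$ for every $t\in X$.

The function $f$ has at most $C\omega L^3\beta^L$ jumps in $[0,2]$. Round it at a resolution $N$ equal to $L$ times this bound, rounded up. By Lemma 1, the resulting scanline scores at least $1-C/L$ on $X$. Taking $L=\lceil C/\varepsilon\rceil$ gives
$$\log N\le Ck\Psi(L)+CL\le Ck\Phi.$$
This proves Theorem 2(a). □

## 5 Why the resolution is needed

We use two fixed positions to move the pattern onto a circle. The other positions are chosen at random, and each excludes most of the frequencies that the pattern could use. Throughout this section, $\varepsilon$ is sufficiently small.

### 5.1 Moving to the circle

Let $\sigma=q/(2\beta+4)$ and $\delta=(1-q)\sigma$. Then $\sigma<1/2$ and $\delta(\beta K+2)\le q/2$. Put $k'=k-2$, and suppose that a scanline of resolution $N$ has $\varepsilon$-matches at
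$$0,\quad-\sigma,\quad-\sigma\alpha_1,\ \dots,\ -\sigma\alpha_{k'},\qquad\alpha_i\in[0,1].\tag{6}$$
After translation by $\sigma$, these positions lie in $[0,1]$.

Take $f$ from Lemma 1(b). Let $h$ be the 1-periodic function equal to $f(\delta x)$ on $[0,1)$, and define
$$D(v)=|\{x\in[0,1):h(x+v)\ne h(x)\}|,\qquad B=\{x\in[0,K):h(\beta x)=h(x)\}.$$
The function $D$ is subadditive.

Lemma 2 with $s=\sigma$ shows that $h(x)=f(\delta x)$ on $[0,\beta K+2]$ outside a set of measure $C\varepsilon$. The match at 0, and Lemma 2 with $s=\sigma\alpha_i$, then give
$$|B|\le C\varepsilon,\qquad D(\alpha_i)\le C\varepsilon.\tag{7}$$

The next lemma combines approximate periods from $L$ different scales. Its error is only linear in $L$.

**Lemma 5** *For $a_0,\dots,a_{L-1}\in[0,1]$,*
$$D\Big(\sum_{j<L}a_jq^j\Big)\le K\sum_{j<L}D(a_j)+2KL|B|.$$

**Proof:** Put $v_i=\sum_{j\ge i}a_jq^{j-i}$. Then $v_i=a_i+qv_{i+1}$, $v_L=0$, and $0\le qv_{i+1}\le K-1$. For $x\in[0,1)$, put $y_i=T^ix$. We claim that for most $x$,
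$$h(y_i)\,h(y_i+v_i)=h(y_i)\,h(y_i+qv_{i+1})=h(y_{i+1})\,h(y_{i+1}+v_{i+1}).$$
By (3), the first equality fails on a set of measure at most $KD(a_i)$. The points $y_i$ and $y_i+qv_{i+1}$ lie in $[0,K)$. If neither lies in $B$, multiplying both by $\beta$ reverses both signs, and periodicity gives the second equality. By (3), this step fails on a set of measure at most $2K|B|$.

If no step fails, then $h(x)h(x+v_0)=h(y_L)^2=1$. □

Call $Y=\sum_{j<L}n_jq^j$ *admissible* for $\alpha$ if the $n_j$ are nonnegative integers with $\sum_jn_j\le L$ and $n_j\alpha\le1$ for every $j$. Lemma 5, subadditivity, and (7) give
$$D(\alpha_iY)\le CL\varepsilon\qquad\text{if }Y\text{ is admissible for }\alpha_i.\tag{8}$$

### 5.2 Testing the frequencies

Fix $\theta=10^{-5}$ and $L=\lfloor c_0/\varepsilon\rfloor$, where the constant $c_0$ is chosen below. Let $\alpha$ be a random variable in $[0,1]$. Let $Y_1$ and $Y_2$ be random variables whose values are admissible for every value of $\alpha$. Define
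$$\psi(v)=\mathbb E\,[2-\cos2\pi vY_1-\cos2\pi vY_2],\qquad\rho(u)=\Pr{}_\alpha[\psi(u\alpha)<\theta].$$
The function $\psi$ is even and nonnegative.

**Lemma 6** *If $c_0$ is small enough and $U$ is a positive integer with*
$$\sum_{u=1}^U(4\rho(u))^{k'/2}<1,\tag{9}$$
*then $N_k(\varepsilon)\ge c\sqrt U$.*

**Proof:** Take independent copies $\alpha_1,\dots,\alpha_{k'}$ of $\alpha$. For a given $u$, the probability that at least half of them have $\psi(u\alpha_i)<\theta$ is at most $2^{k'}\rho(u)^{k'/2}$. By (9), we can fix the $\alpha_i$ so that
$$\frac1{k'}\sum_i\psi(u\alpha_i)\ge\frac\theta2\qquad(1\le|u|\le U).$$

Consider any scanline of resolution $N$ with the matches (6). The Fourier coefficients of $h$ satisfy $\sum_u|\hat h(u)|^2=1$ and
$$2D(v)=\sum_{u\in\mathbb Z}|\hat h(u)|^2(1-\cos2\pi uv).$$
Averaging (8) over $Y_1$, $Y_2$, and $i$ gives
$$\sum_{1\le|u|\le U}|\hat h(u)|^2\le Cc_0/\theta.$$

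Lemma 3, applied with both constant functions $\tilde h$, shows together with (7) that $|\hat h(0)|^2\le1-c_1$ for some constant $c_1>0$. Choose $c_0$ so that $Cc_0/\theta\le c_1/2$. Then the frequencies $|u|>U$ carry mass at least $c_1/2$.

On the other hand, $h$ has at most $3N$ jumps per period, so $|\hat h(u)|\le N/|u|$. Therefore $c_1/2\le2N^2/U$. □

### 5.3 A bound for every $k$

Let $\alpha$ be uniform on $[0,1]$, and let $Y_1=1$. Since $1-\cos2\pi v\ge8\|v\|^2$, we have $\rho(u)\le1/16$ for all integers $u\ge1$.

Let $g$ be the least positive integer with $q^g\le1/3$, and put
$$Y_2=\sum_{0\le j<L/g}b_jq^{gj},$$
where the $b_j$ are independent fair bits. Write $\varphi(v)=\mathbb E\,e^{2\pi ivY_2}$. If $\psi(v)<\theta$, then $|\varphi(v)|>1/2$.

The kernel $\chi(x)=\big(\sin(\pi x/2)/(\pi x/2)\big)^2$ is at least $4/\pi^2$ on $[0,1]$, and its Fourier transform is $2\max(0,1-2|\xi|)$. If $Y_2'$ is an independent copy of $Y_2$, it follows that
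$$\rho(u)\le4\int_0^1|\varphi(ux)|^2dx\le\pi^2\int_{\mathbb R}\chi(x)|\varphi(ux)|^2dx\le2\pi^2\Pr\Big[|Y_2-Y_2'|<\frac1{2u}\Big].$$

If the bits of $Y_2$ and $Y_2'$ first differ at index $j$, then $|Y_2-Y_2'|\ge q^{gj}/2$. The last event therefore forces agreement at every index with $q^{gj}\ge1/u$. This gives $\rho(u)\le C(u^{-c}+2^{-L/g})$. Combining this with $\rho(u)\le1/16$, and using that $L$ is large, we obtain a constant $c_2>0$ with
$$4\rho(u)\le\max\{(u+1)^{-c_2},\ e^{-c_2L}\}.$$

For $k'\ge6/c_2$, condition (9) now holds with $U=\lfloor\frac12e^{c_2Lk'/2}\rfloor$, because $\sum_{u\ge1}(u+1)^{-3}<1/2$. Lemma 6 gives $\log N_k(\varepsilon)\ge ck/\varepsilon$. The boundedly many remaining values $k\ge2$ are covered by Theorem 1(b) with $s=\tau$. This proves Theorem 2(b). □

### 5.4 The sharp rate for large $k$

The arithmetic of $q$ enters through the following lemma, proved in Appendix C.

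**Lemma 7** *Let $J\subset\{0,\dots,L-1\}$ with $|J|\ge3L/4$. The set of $v\ge0$ such that $\|vq^j\|\le1/L$ for all $j\in J$ has upper density at most $(2e^\pi)^Le^{-3\Psi(L)/16}$.*

Let $\alpha$ be uniform on $[0,1/L]$. Let $\nu$ and $j$ be independent and uniform on $\{0,\dots,L-1\}$, and put $Y_1=\nu$ and $Y_2=\nu q^j$. Both are admissible. Then
$$\psi(v)=F(v)+\frac1L\sum_{j<L}F(vq^j),\qquad F(v)=\frac1L\sum_{n<L}(1-\cos2\pi nv).$$
If $\|v\|\ge1/L$, summing the geometric series gives $F(v)\ge1/2$. If $\|v\|\le1/L$, the terms with $n\le L/2$ give $F(v)\ge L^2\|v\|^2/11$.

Thus $\psi(v)<\theta$ implies $\|v\|<r$, where $r=\sqrt{11\theta}/L$. Such $v$ occupy measure at most $r(1+4A)$ in an interval $[0,A]$. Taking $A=u/L$ shows that, for every $u\ge1$,
$$\rho(u)\le5\sqrt{11\theta}<1/16.$$

The inequality $\psi(v)<\theta$ also implies $\|vq^j\|\le1/L$ for at least $3L/4$ indices $j$. There are at most $2^L$ possible sets of indices. By Lemma 7, there are an absolute constant $C_1$ and a number $u_0=u_0(p,L)$ such that
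$$4\rho(u)\le e^{C_1L-3\Psi(L)/16}\qquad(u>u_0).$$

Note that $\Psi(L)\ge c\Phi$. If $\Psi(L)\le16C_1L$, then $\Phi\le C/\varepsilon$, and part (c) follows from part (b). Otherwise $4\rho(u)\le e^{-\Psi(L)/8}$ for $u>u_0$, and the sum in (9) is at most
$$u_02^{-k'}+Ue^{-k'\Psi(L)/16}.$$
For large $k$ this is less than 1 with $U=\lfloor\frac12e^{k'\Psi(L)/16}\rfloor$. Lemma 6 gives $\log N_k(\varepsilon)\ge ck\Phi$, which proves Theorem 2(c). □

## 6 Conclusion

Perfect matches of the self-similar detector keep a definite distance from one another. Nearly perfect matches can occur at any finite set of positions in a window, and what limits them is resolution. For many matches in the worst placement, the degree and Mahler measure of $\sqrt p$ determine the exponential rate up to a constant factor.

The resolution bounds are asymptotic, and we have not optimized their constants. They do not show that the implementation in [4], with its 45-pixel window, sharpness test, and barcode, can be fooled. We also give no explicit value for $k_0(p,\varepsilon)$. In particular, for transcendental $p$ our bounds on $\log N_2(\varepsilon)$ differ by a factor of order $\log(1/\varepsilon)$, and closing this gap remains open.

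## Appendix A: Proof of Lemma 3

**Proof:** Let $n$ be the least positive integer with $\beta^n\ge4V$, so that $n\le C\log(V+2)$. Put $a_0=1/(2K)$.

Cylinders of order $n$ with $a_R<a_0$ contribute at most $\beta^n/2$ to the sum $\sum_Ra_R=\beta^n$. Hence at least $\beta^n/2$ cylinders have $a_R\ge a_0$. The function $\tilde h$ is constant on the interiors of at least $\beta^n/4$ of these, which we call *good*.

Let
$$E=\{h\ne\tilde h\}\cup\bigcup_{i<n}T^{-i}B.$$
By (3), $|E|\le|\{h\ne\tilde h\}|+Kn|B|$. For $x\notin E$ we have $h(T^nx)=(-1)^n\tilde h(x)$.

Take a good cylinder $R$ and a point $y\in(0,a_0)$ with $qy\notin B$. Since $T(qy)=y$, we have $h(y)=-h(qy)$. The points $x_R+q^ny$ and $x_R+q^{n+1}y$ have the same value of $\tilde h$, and $T^n$ maps them to $y$ and $qy$. At least one of them must therefore lie in $E$. Measuring the set of such $y$ gives
$$a_0-\beta|B|\le(1+\beta)\beta^n|E\cap R|.$$
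Summing over the good cylinders yields $a_0-\beta|B|\le4(1+\beta)|E|$. The lemma follows from the bounds on $|E|$ and $n$. □

## Appendix B: Proof of Lemma 4

**Proof:** Put $\eta=L^{-5}$. Cutting the circle into $L^5$ arcs for each of the $L+1$ indices gives $\log Z\le CL\log L$. For the other bound, we may assume $d\le L$.

Let $P=a\prod_i(x-z_i)$ be the primitive minimal polynomial of $\beta$. Let $A$ be the $(L+1-d)\times(L+1)$ matrix whose rows are the coefficient vectors of $P,xP,\dots,x^{L-d}P$. Its real kernel $\mathcal V$ has dimension $d$ and contains every vector $(v\beta^j)_{0\le j\le L}$.

We use the standard formula for the integer kernel of an integer matrix of full row rank (see [2]). It says that the lattice $\Gamma=\mathcal V\cap\mathbb Z^{L+1}$ has covolume $\sqrt{\det AA^{\mathsf T}}$ divided by the greatest common divisor of the maximal minors of $A$.

The rows of the $d\times(L+1)$ matrix $W=(z_i^j)$ span the complex kernel of $A$. The maximal minors of $A$ are therefore proportional, up to sign, to the complementary maximal minors of $W$. The last $L+1-d$ columns of $A$ have determinant $a^{L+1-d}$. The first $d$ columns of $W$ form a Vandermonde matrix $W_0$. Since the discriminant of $P$ is a nonzero integer, $|a^{d-1}\det W_0|\ge1$.

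The Cauchy–Binet formula and Hadamard's inequality now give
$$\det AA^{\mathsf T}=\frac{a^{2(L+1-d)}}{|\det W_0|^2}\det WW^*\le a^{2L}\prod_{i=1}^d\big[(L+1)\max(1,|z_i|)^{2L}\big]=(L+1)^dM^{2L}.$$

Choose a maximal set of points at mutual distance at least $\eta/2$ in the torus $\mathcal V/\Gamma$. The open balls of radius $\eta/4$ about them are disjoint. They are also embedded, because nonzero vectors of $\Gamma$ have length at least 1. Each contains a cube of side $\eta/(2\sqrt d)$. The number of points is therefore at most
$$(L+1)^{d/2}M^L(2\sqrt d/\eta)^d\le e^{L\log M+Cd\log L}.$$

Classify $v$ by a chosen point nearest to $(v\beta^j)_j$. Two members of a class have images within distance $\eta$ modulo $\mathbb Z^{L+1}$, as required. □

## Appendix C: Proof of Lemma 7

**Proof:** By Poisson summation,
$$G(x)=\sum_{n\in\mathbb Z}e^{-\pi n^2/L^2}e^{2\pi inx}=L\sum_{m\in\mathbb Z}e^{-\pi L^2(x-m)^2}.$$
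Thus $G$ is positive, and $G(x)\ge Le^{-\pi}$ when $\|x\|\le1/L$.

Let $\Lambda=\{\mathbf n\in\mathbb Z^J:\sum_jn_jq^j=0\}$, and let $r$ be its rank. The product $\prod_{j\in J}G(vq^j)$ is an absolutely convergent trigonometric series in $v$. Its mean value over $[0,A]$ tends, as $A\to\infty$, to the sum of the coefficients indexed by $\Lambda$. The density in question is therefore at most
$$(e^\pi/L)^{|J|}\sum_{\mathbf n\in\Lambda}e^{-\pi|\mathbf n|^2/L^2}.\tag{10}$$

We claim that the sum in (10) is at most $(1+L/M)^r$. This is clear if $r=0$. Otherwise $q$ is algebraic. Regard the elements of $\Lambda$ as polynomials, and choose a basis $P_1,\dots,P_r$ with strictly increasing degrees. By Gauss's lemma, each $P_i$ is a multiple in $\mathbb Z[x]$ of the primitive minimal polynomial $P$ of $q$.

Subtracting from $P_i$ any real combination of its predecessors leaves $PS$, where $S$ is a real polynomial whose leading coefficient is a nonzero integer. The Mahler measure is multiplicative. It is at least the modulus of the leading coefficient and, by Landau's inequality [10], at most the Euclidean norm of the coefficients. Hence $PS$ has norm at least $M$. In other words, every Gram–Schmidt vector of the basis has length at least $M$.

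For every real $x$ and every $\lambda>0$, Poisson summation gives
$$\sum_{m\in\mathbb Z}e^{-\pi(m+x)^2/\lambda^2}\le\sum_{m\in\mathbb Z}e^{-\pi m^2/\lambda^2}\le1+\lambda.$$
Write $|\mathbf n|^2$ in Gram–Schmidt coordinates, and sum over the coefficient of $P_1$, then over that of $P_2$, and so on. Each summation contributes a factor of at most $1+L/M$. This proves the claim.

With $\mu=\min(M,L)$, the bound (10) is now at most
$$(2e^\pi)^L\,\mu^{-r}L^{-(|J|-r)}.\tag{11}$$

The number $|J|-r$ is the dimension over $\mathbb Q$ of the span of $\{q^j:j\in J\}$. Put $d'=\min(d,L)$, and divide $\{0,\dots,L-1\}$ into at most $2L/d'$ blocks of at most $d'$ consecutive integers. Some block contains at least $3d'/8$ elements of $J$. The corresponding powers of $q$ are linearly independent, so $|J|-r\ge3d'/8$.

The factor $\mu^{-r}L^{-(|J|-r)}$ in (11) is therefore at most $\mu^{-3L/4}$, and also at most $L^{-3d'/8}$. The geometric mean of these bounds is at most
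$$\exp\Big(-\tfrac3{16}\big(L\log\mu+d'\log L\big)\Big)\le e^{-3\Psi(L)/16}.\qquad\square$$
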